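# On Discretizing k-Median and k-Means Clustering in Arbitrary Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the high-dimensional norms in which continuous clustering reduces to a search over few candidate centers. Consider all finite-dimensional norms that embed with distortion at most $D>1$ in a fixed infinite-dimensional Banach space $Z$. If $Z$ has nontrivial type, then for any $n$ points one can compute $n^{(1/\varepsilon)^{O(1)}}$ candidates such that every center can be replaced by a candidate without stretching its distance to any input point by more than $1+\varepsilon$. If $Z$ has finite cotype but trivial type, quasi-polynomially many candidates are sufficient and necessary. Otherwise exponentially many are necessary. Thus $\ell_\infty$ is the only obstruction to discretization, whatever the number of clusters. The same three cases govern $(1+\varepsilon)$-approximate k-median and k-means clustering in dimension $d$. The first admits running time $2^{(k/\varepsilon)^{O(1)}}n\operatorname{poly}(d)$. The second admits quasi-polynomial time for fixed $k$ but, under Gap-ETH, no fixed-parameter algorithm. The third is NP-hard for constant $k$. Our algorithms access the norm only through an evaluation oracle.

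**Key words.** k-median clustering, k-means clustering, coreset, candidate centers, type and cotype, approximation algorithms

**AMS subject classifications.** 68W25, 68Q25, 46B07

## 1. Introduction.

In continuous clustering, the input is a set $P$ of $n$ points in a $d$-dimensional space, and the $k$ centers may be placed anywhere in that space. The *k-median* objective charges each point its distance to the closest center, and the *k-means* objective charges the square of that distance. We use *k-clustering* for either one. An algorithm for large $n$ and $d$ has to cope both with many points and with a continuum of possible centers.

Chen [10] dealt with the first difficulty by sampling from rings around a rough solution, which gives a coreset of size polynomial in $k$, $d$, $1/\varepsilon$, and $\log n$. Apart from one volume estimate, his analysis uses only the triangle inequality, so it is not specific to the Euclidean norm. For the second difficulty he invoked the Euclidean algorithm of Kumar, Sabharwal, and Sen [19]. He closed by asking whether coresets can be made independent of the dimension, as the weak coresets for the smallest enclosing ball are. In Euclidean space they can [31, 15]. Here we ask which properties of a norm make such dimension-free results possible.

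For Euclidean space, small sets of candidate centers go back to Matoušek [21] and to Bădoiu, Har-Peled, and Indyk [5]. The strongest notion is Shenmaier's *centers collection*: a set that contains, for every point $c$ of the space, a point that is nearly as close as $c$ to every input point. A centers collection reduces all the usual center-based problems to their discrete versions at once. Shenmaier proved that polynomial size is achievable in Euclidean space [28] and not in $\ell_\infty$ [29], and that linear size is achievable in any norm of fixed dimension [30].

Less is known for other norms in high dimension. Ostrovsky and Rabani [25] gave an approximation scheme for fixed $k$ in $\ell_1$. Ackermann, Blömer, and Sohler [2] and Abbasi et al. [1] found sufficient conditions for approximation schemes, namely a sampling property and bounded scatter dimension. In the other direction, Cohen-Addad, Karthik, and Lee [11] showed that in $\ell_\infty$ it is NP-hard to beat the factors 2 for k-median and 4 for k-means, even for constant $k$. These are the factors lost by using input points as centers. Chakrabarty, Negahbani, and Sarkar [9] asked whether this loss between the continuous and the discrete problem is necessary.

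**Our results.** Fix an infinite-dimensional Banach space $Z$ and a number $D>1$. Let $\mathcal N(Z,D)$ be the class of finite-dimensional normed spaces that embed linearly in $Z$ with distortion at most $D$. We say that $Z$ *contains the $\ell_p^h$'s* if every $\ell_p^h$ embeds in $Z$ with distortion arbitrarily close to 1. We prove that $\mathcal N(Z,D)$ behaves in one of three ways, regardless of $D$ (Theorems 6.1 and 6.2).

| $Z$ contains | Size of a $(1+\varepsilon)$-centers collection | Time for $(1+\varepsilon)$-approximate k-clustering |
|---|---|---|
| neither the $\ell_1^h$'s nor the $\ell_\infty^h$'s | $n^{(1/\varepsilon)^{O(1)}}$ | $2^{(k/\varepsilon)^{O(1)}}n\operatorname{poly}(d)$ |
| the $\ell_1^h$'s but not the $\ell_\infty^h$'s | at most $2^{(\log d/\varepsilon)^{O(1)}\log^2n}$; can be $n^{\Omega(\log n)}$ with $d=n$ | $2^{(k\log d/\varepsilon)^{O(1)}}n\operatorname{poly}(d)$; not fixed-parameter tractable under Gap-ETH |
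| the $\ell_\infty^h$'s | can be $2^{\Omega(n)}$ with $d=n$ | NP-hard for constant $k$ |

The last row is essentially due to [29, 11]. To our knowledge, the first two rows are new. They show that in the absence of $\ell_\infty$ the loss in passing to the discrete problem is only $1+\varepsilon$, for every $k$. The first row includes $\ell_p$ and the Schatten $p$-norms for $1<p<\infty$. It also includes spaces with no equivalent uniformly convex norm [18], where the usual potential-function arguments are unavailable. The second row includes the trace norm, for which we obtain a polynomial-time approximation scheme when $k$ is fixed.

We also answer Chen's question for these classes. His strong coresets require $\Omega(d)$ points in every one of them (Theorem 5.5). A weak form, in which one lists $k$-tuples of centers, can be made independent of $n$ and $d$ exactly in the first row.

Our starting point is that a dual certificate for a 1-median problem survives subsampling when averages concentrate in the dual norm. This is an instance of Maurey's empirical method, and Ivanov [16] used it to characterize the spaces with a dimension-free Helly theorem. It shows that a small sample predicts the optimal *value*. It does not produce a good *center*, since the minimizer of a sample of convex losses can be poor for the whole population [27]. We bridge this gap in two ways. In section 3, we gather the certificates of all small samples into one polyhedral seminorm. This seminorm may be much smaller than the norm, yet we show that it offers no better centers, and so the problem becomes one of covering with respect to linear functionals. In section 4, we regularize a sample by the distances to the rest of the input, which supplies the strong convexity that the norm may lack.

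Section 2 fixes the definitions. Section 3 constructs centers collections, and section 4 constructs lists for k-clustering. Section 5 contains the lower bounds. In section 6 we derive the classification and its consequences, and section 7 concludes. Appendix A collects the facts that we need from Banach space theory.

## 2. Problem definition.

Let $X=(\mathbb R^d,\|\cdot\|)$ be a normed space with unit ball $B$. Its dual $X^*$ has norm $\|\cdot\|_*$ and unit ball $B^*$. Let $P\subset X$ be a set of $n$ points. Throughout, $n,d\ge2$, $0<\varepsilon\le1/2$, and $\log$ has base 2. Set $z=1$ for k-median and $z=2$ for k-means.

**Definition 2.1** (k-clustering). For a finite multiset $Q$, let $\operatorname{cost}(Q,c)=\sum_{p\in Q}\|p-c\|^z$ and $\operatorname{opt}(Q)=\min_{c\in X}\operatorname{cost}(Q,c)$. The optimal k-clustering cost $\operatorname{opt}_k(P)$ is the minimum of $\sum_j\operatorname{opt}(Q_j)$ over all partitions $(Q_1,\dots,Q_k)$ of $P$.

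**Definition 2.2** (centers collection [28]). A point $c'$ *$\varepsilon$-dominates* $c$ if $\|p-c'\|\le(1+\varepsilon)\|p-c\|$ for all $p\in P$. A set $\mathcal C\subset X$ is a *$(1+\varepsilon)$-centers collection* for $P$ if every $c\in X$ is $\varepsilon$-dominated by a point of $\mathcal C$.

**Definition 2.3** ($(k,\varepsilon)$-list [12, 6]). A tuple $(c_1,\dots,c_k)$ is *good* for a partition $(Q_1,\dots,Q_k)$ of $P$ if
$$\sum_j\operatorname{cost}(Q_j,c_j)\le(1+\varepsilon)\sum_j\operatorname{opt}(Q_j).$$
A *$(k,\varepsilon)$-list* is a random list of tuples that, for each fixed partition, contains a good tuple with probability at least $1/2$.

**Definition 2.4** (sampling number). Let $m_X(\delta)$ be the least $m\ge1$ such that, for every finitely supported random vector $g\in B^*$ with independent copies $g_1,\dots,g_m$,
$$\mathbf E\Big\|\frac1m\sum_{i=1}^m g_i-\mathbf Eg\Big\|_*\le\delta. \tag{1}$$

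By convexity, (1) then holds for all larger $m$. In particular, if $m\ge m_X(\delta)$ and $S\subset B^*$ is finite, every point of $\operatorname{conv}S$ is within $\delta$ of an average of $m$ elements of $S$. Repetitions are always allowed in averages. The number $m_{X^*}(\delta)$ plays the same role for vectors in $B$.

*Remark 1* (model of computation). The norm is given by an evaluation oracle. We assume that the input coordinates have $b$ bits and that $2^{-b}\|x\|_2\le\|x\|\le2^b\|x\|_2$. The notation $\operatorname{poly}(d)$ hides a polynomial in $b$. Our optimization steps are convex programs over $B$ or over a power of $B^*$, and each is needed only to additive accuracy $\delta$. The ellipsoid method [13] evaluates $\|\cdot\|_*$ to any accuracy. It solves these programs with a number of objective evaluations polynomial in the number of variables, $b$, and $\log(1/\delta)$. The algorithms are given upper bounds on the sampling numbers they use.

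## 3. Centers collections in normed spaces.

Set $\delta=\varepsilon/34$, and let $m\ge m_X(\delta)$ and $m^*\ge m_{X^*}(1/2)$ be integers. Define
$$s=\left\lceil\frac{2m\ln(2n)}{\delta^2}\right\rceil,\qquad J=\lceil\log(1/\delta)\rceil,\qquad \tau=\min\{s,\,m^*J\}.$$

### 3.1. The construction.

**3.1.1. Step 1: Choosing the balls.** For every ordered pair of distinct points $q,p\in P$ and every integer $0\le j\le\log(1+1/\varepsilon)$, consider the ball with center $q$ and radius $2^{-j}\|p-q\|$. (Such a choice of scales is standard; compare [21, 30].) Steps 2–4 are carried out for each of these balls. To describe them, we translate and scale the input so that the current ball is $B$.

**3.1.2. Step 2: Replacing the norm.** For $T=(p_1,\dots,p_m)\in P^m$, let
$$V(T)=\min_{x\in B}\frac1m\sum_i\|p_i-x\|=\max_{f_1,\dots,f_m\in B^*}\Big[\frac1m\sum_if_i(p_i)-\Big\|\frac1m\sum_if_i\Big\|_*\Big]. \tag{2}$$
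The equality is the minimax theorem for $\frac1m\sum_if_i(p_i-x)$. For each $T$, compute $f_1,\dots,f_m\in B^*$ that attain the maximum up to $\delta$. Let $\mathcal F$ consist of all these functionals and their negatives, so that $|\mathcal F|\le2mn^m\le(2n)^m$. Define the seminorm
$$|x|_{\mathcal F}=\max_{f\in\mathcal F}f(x)\le\|x\|.$$

**3.1.3. Step 3: Covering the ball.** For every average $g$ of $m$ elements of $\mathcal F$, compute $w_g\in B$ with $g(w_g)\ge\|g\|_*-\delta$. Let $W$ be the set of these points, and let $W_a$ be the set of averages of $a$ elements of $W$. Put
$$Y=\begin{cases}W_s,&\text{if } s\le m^*J,\\[2pt] W_{m^*}+\frac12W_{m^*}+\dots+2^{-(J-1)}W_{m^*},&\text{otherwise.}\end{cases}$$
In both cases $|Y|\le|W|^\tau\le(2n)^{m^2\tau}$.

**3.1.4. Step 4: Returning to the norm.** For each $y\in Y$, compute a point $c(y)\in B$ that minimizes, up to $\delta$, the convex function
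$$x'\mapsto\max_{p\in P}\big(\|p-x'\|-|p-y|_{\mathcal F}\big).$$

The output $\mathcal C$ consists of $P$ together with the points $c(y)$ from all the balls, taken in the original coordinates.

### 3.2. Proof of correctness.

The first lemma is the main step. Any vector of distances to $P$ that a point of $B$ achieves in the seminorm can nearly be matched in the norm, possibly by a different point.

**Lemma 3.1.** *For every $x\in B$ there is $x'\in B$ such that $\|p-x'\|\le|p-x|_{\mathcal F}+2\delta$ for all $p\in P$.*

*Proof.* Let $v=\min_{x'\in B}\max_{p}(\|p-x'\|-|p-x|_{\mathcal F})$. We must show that $v\le2\delta$. By the minimax theorem, there is a distribution $\nu$ on $P$ with
$$v+\sum_p\nu(p)|p-x|_{\mathcal F}=\min_{x'\in B}\sum_p\nu(p)\|p-x'\|.$$
As in (2), there are $g_p\in B^*$ for which the right side equals $\sum_p\nu(p)g_p(p)-\|\sum_p\nu(p)g_p\|_*$.

Draw $T=(p_1,\dots,p_m)$ from $\nu^m$ and substitute $f_i=g_{p_i}$ in (2). By (1),
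$$\mathbf E\,V(T)\ge\sum_p\nu(p)g_p(p)-\Big\|\sum_p\nu(p)g_p\Big\|_*-\delta=v+\sum_p\nu(p)|p-x|_{\mathcal F}-\delta.$$

For an upper bound, let $f_1,\dots,f_m\in\mathcal F$ be the functionals chosen for $T$ in Step 2. Since $x\in B$,
$$V(T)-\delta\le\frac1m\sum_if_i(p_i)-\Big\|\frac1m\sum_if_i\Big\|_*\le\frac1m\sum_if_i(p_i-x)\le\frac1m\sum_i|p_i-x|_{\mathcal F}.$$
Hence $\mathbf E\,V(T)\le\sum_p\nu(p)|p-x|_{\mathcal F}+\delta$. The two bounds give $v\le2\delta$. □

The next lemma is a constructive version of an argument used for the duality of entropy numbers [7, 4].

**Lemma 3.2.** *For every $x\in B$ there is $y\in Y$ with $|x-y|_{\mathcal F}\le7\delta$.*

*Proof.* Given $f\in\operatorname{conv}\mathcal F$, choose an average $g$ of $m$ elements of $\mathcal F$ with $\|f-g\|_*\le\delta$. Then $f(x)\le\|g\|_*+\delta$ and $f(w_g)\ge\|g\|_*-2\delta$. The minimax theorem gives
$$\min_{u\in\operatorname{conv}W}|x-u|_{\mathcal F}=\max_{f\in\operatorname{conv}\mathcal F}\ \min_{u\in\operatorname{conv}W}f(x-u)\le3\delta.$$
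Let $u$ attain this minimum.

Suppose that $Y=W_s$. Write $u$ as the mean of a distribution on $W$, and let $y$ be the average of $s$ independent samples from it. Each $f\in\mathcal F$ takes values in $[-1,1]$ on $W$. Hoeffding's lemma and the sub-Gaussian maximal inequality give $\mathbf E|y-u|_{\mathcal F}\le\sqrt{2\ln|\mathcal F|/s}\le\delta$. So some $y\in Y$ has $|x-y|_{\mathcal F}\le4\delta$.

In the other case, the choice of $m^*$ provides $a\in W_{m^*}$ with $\|u-a\|\le1/2$. Thus every $x\in B$ can be written as
$$x=a+e+\tfrac12x_1,\qquad a\in W_{m^*},\quad|e|_{\mathcal F}\le3\delta,\quad x_1\in B.$$
Apply the same decomposition to $x_1$, and continue for $J$ rounds in total. This yields $x=y+\sum_{i<J}2^{-i}e_i+2^{-J}x_J$ with $y\in Y$, $|e_i|_{\mathcal F}\le3\delta$, and $x_J\in B$. Therefore $|x-y|_{\mathcal F}\le6\delta+\delta$. □

**Lemma 3.3.** *For every $x\in B$ there is $y\in Y$ such that $\|p-c(y)\|\le\|p-x\|+17\delta$ for all $p\in P$.*

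*Proof.* Take $y$ from Lemma 3.2. At the point $x'$ of Lemma 3.1, the objective of Step 4 is at most $2\delta+7\delta$. Hence, for every $p$,
$$\|p-c(y)\|\le|p-y|_{\mathcal F}+10\delta\le|p-x|_{\mathcal F}+17\delta\le\|p-x\|+17\delta.\qquad\square$$

**Theorem 3.4.** *Let $P$ be a set of $n$ points in a $d$-dimensional normed space $X$, and let $m\ge m_X(\varepsilon/34)$ and $m^*\ge m_{X^*}(1/2)$. One can deterministically compute a $(1+\varepsilon)$-centers collection for $P$ of size $n^{O(m^2\tau)}$ in time $n^{O(m^2\tau)}\operatorname{poly}(d)$, where*
$$\tau=O\big(\min\{m^*\log(1/\varepsilon),\ m\varepsilon^{-2}\log n\}\big).$$

*Proof.* There are $O(n^2\log(1/\varepsilon))$ balls, so the size and time follow from the counts in section 3.1 and Remark 1.

Fix $c\in X$. Let $q$ be a point of $P$ nearest to $c$, and let $r=\|q-c\|$. We may assume $r>0$. If $\|p-q\|\le r$, then $\|p-q\|\le\|p-c\|$. If $\|p-q\|\ge(1+1/\varepsilon)r$, then $\|p-c\|\ge r/\varepsilon$, and so $\|p-q\|\le(1+\varepsilon)\|p-c\|$. Thus $q\in\mathcal C$ $\varepsilon$-dominates $c$ unless some $p\in P$ satisfies $r<\|p-q\|<(1+1/\varepsilon)r$.

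If there is such a point, Step 1 produces a ball around $q$ of radius $R\in[r,2r)$, and this ball contains $c$. By Lemma 3.3, there is $c'\in\mathcal C$ such that, for every $p\in P$,
$$\|p-c'\|\le\|p-c\|+17\delta R\le\|p-c\|+\varepsilon r\le(1+\varepsilon)\|p-c\|.\qquad\square$$

## 4. Lists for k-median and k-means clustering.

Searching through a centers collection puts $k$ in the exponent of $n$. In this section we construct a list whose size does not depend on $n$.

### 4.1. The construction.

As in [10], we begin with a bicriteria approximation. This is a set $\mathcal A\subseteq P$ satisfying, for an absolute constant $\beta\ge1$,
$$|\mathcal A|\le\beta k,\qquad\Delta:=\sum_{p\in P}\operatorname{dist}(p,\mathcal A)^z\le\beta\operatorname{opt}_k(P). \tag{3}$$
For $k\le\sqrt n$, such a set is found with probability at least $0.9$ in time $O(nk)$ in any metric space [10, Theorem A.4]. For $k>\sqrt n$, the algorithm of [17] finds one in time $k^{O(1)}$. Both compare with the best centers inside $P$, which costs a factor of at most $2^z$.

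Let $\mu$ be the equal mixture of the uniform distribution on $\mathcal A$ and the distribution that gives $p$ mass $\operatorname{dist}(p,\mathcal A)^z/\Delta$. If $\Delta=0$, let $\mu$ be uniform on $\mathcal A$. Set
$$\theta=\frac{\varepsilon}{12},\qquad\alpha=\frac{\theta^2}{2\beta k},\qquad L=\frac{16}\theta,\qquad\xi=\frac{\theta^3}{2^{14}},\qquad\delta=\frac{\alpha\xi^3}{96},$$
and let $m\ge m_X(\delta)$. The following procedure, `Guess`, returns one center.

1. Draw $q$ and $q'$ independently from $\mu$, and toss a fair coin. If the coin shows heads or $q=q'$, return $q$.
2. Choose an integer $j$ with $|j|\le\lceil\log L\rceil$ uniformly, and set $R=2^j\|q-q'\|$. Let $U=\{p\in P:\|p-q\|\le(L-1)R\}$, and let $\mu'$ be $\mu$ conditioned on $U$. For $p\in U$, put
$$\ell_p(x)=\left(\frac{\|p-q-Rx\|}{LR}\right)^z.$$
3. Draw $T=(p_1,\dots,p_m)$ from $(\mu')^m$. Compute $\hat x_T\in B$ that minimizes, up to $\delta$,
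$$F_T(x)=\frac1m\sum_{i=1}^m\ell_{p_i}(x)+\frac\xi2\sum_{p\in U}\mu'(p)\,\ell_p(x)^2 .$$
Return $q+R\hat x_T$.

A tuple is produced by $k$ independent calls to `Guess`. The list consists of $(k/\varepsilon)^{\mathbf c\,km}$ independent tuples, where $\mathbf c$ is a sufficiently large constant.

### 4.2. Proof of correctness.

Each $\ell_p$ is convex and nonnegative on $X$. At points of $B$, its values are at most 1 and its subgradients have dual norm at most $z/L\le1$. For a distribution $\nu'$ on $U$, write $\ell_{\nu'}=\sum_p\nu'(p)\ell_p$.

**Lemma 4.1.** *Let $\nu'$ be a distribution on $U$ with $\nu'\le2\mu'/\alpha$ pointwise. If $T$ is drawn from $(\nu')^m$, then $\mathbf E\,\ell_{\nu'}(\hat x_T)\le\min_B\ell_{\nu'}+\xi$.*

*Proof.* Let $\Phi=\frac\xi2\sum_p\mu'(p)\ell_p^2$, and let $x_0$ minimize $\ell_{\nu'}+\Phi$ over $B$. Since $0\le\Phi\le\xi/2$ on $B$,
$$\ell_{\nu'}(x_0)\le\min_B\ell_{\nu'}+\xi/2. \tag{4}$$
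By first-order optimality, there are subgradients $g_p\in\partial\ell_p(x_0)$ and $h\in\partial\Phi(x_0)$ such that $\bar g=\sum_p\nu'(p)g_p$ satisfies $(\bar g+h)(x-x_0)\ge0$ for all $x\in B$. None of these objects depends on $T$.

Let $g_T=\frac1m\sum_ig_{p_i}$ and $w=(\hat x_T+x_0)/2$. The functional $g_T+h$ is a subgradient of $F_T$ at $x_0$, and $\|w-x_0\|\le1$. Therefore
$$F_T(w)\ge F_T(x_0)-\|g_T-\bar g\|_*.$$

Let $S=\sum_p\mu'(p)(\ell_p(\hat x_T)-\ell_p(x_0))^2$. Each $\ell_p$ is convex and nonnegative, and $(\frac{a+b}2)^2=\frac{a^2+b^2}2-\frac{(a-b)^2}4$. Hence
$$F_T(w)\le\frac{F_T(\hat x_T)+F_T(x_0)}2-\frac\xi8S\le F_T(x_0)+\frac\delta2-\frac\xi8S.$$
Comparing the two bounds and using (1), we get $\mathbf ES\le12\delta/\xi$. By Cauchy–Schwarz and the assumption on $\nu'$,
$$\mathbf E\big[\ell_{\nu'}(\hat x_T)-\ell_{\nu'}(x_0)\big]\le\sqrt{\frac2\alpha\,\mathbf ES}\le\sqrt{\frac{24\delta}{\alpha\xi}}=\frac\xi2.$$
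Together with (4), this proves the lemma. □

**Lemma 4.2.** *Let $\nu$ be a distribution with $\nu\le\mu/\alpha$, and let $r^z=\min_c\sum_p\nu(p)\|p-c\|^z$. With probability at least $(\alpha\theta)^{O(m)}$, `Guess` returns a point $c$ with $\sum_p\nu(p)\|p-c\|^z\le(1+\theta)r^z$.*

*Proof.* Let $c^*$ attain the minimum. By Markov's inequality, the points within $2r$ of $c^*$ have $\nu$-mass at least $1/2$. So $\|q-c^*\|\le2r$ with probability at least $\alpha/2$. Fix such a $q$. If $q$ itself meets the required bound, the coin returns it with probability $1/2$. Assume that it does not; in particular $r>0$.

*Finding the scale.* Consider the ring of points $p$ with $\theta r/4\le\|p-q\|\le32r/\theta$. The points closer to $q$ contribute at most $\theta r^z/4$ to $\sum_p\nu(p)\|p-q\|^z$. The points farther away satisfy $\|p-c^*\|\ge(1-\theta/16)\|p-q\|$, so they contribute at most $(1+\theta/4)r^z$. The ring therefore contributes more than $\theta r^z/2$, and its $\nu$-mass is at least $(\theta/2)(\theta/32)^2$.

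It follows that $q'$ lies in the ring with probability at least $\alpha\theta^3/2048$. In that case $2r/\|q-q'\|\in[1/L,L/2]$, so one of the allowed values of $j$ gives $2r\le R<4r$. Condition on these choices and on tails. Then $x^*=(c^*-q)/R$ lies in $B$.

*Points in $U$.* Every point of $P$ within $2r$ of $c^*$ belongs to $U$, so $\nu(U)\ge1/2$. Let $\nu'$ be $\nu$ conditioned on $U$. Then $\nu'\le2\mu'/\alpha$. By Lemma 4.1 and Markov's inequality, the event
$$\ell_{\nu'}(\hat x_T)\le\min_B\ell_{\nu'}+2\xi\le\ell_{\nu'}(x^*)+2\xi$$
has probability at least $1/2$ under $(\nu')^m$. It thus has probability at least $(\alpha/2)^m/2$ under $(\mu')^m$. When it occurs, the output $c$ satisfies
$$\sum_{p\in U}\nu(p)\big(\|p-c\|^z-\|p-c^*\|^z\big)\le2\xi(LR)^z\le2\xi(64/\theta)^2r^z=\frac\theta2r^z.$$

*Points outside $U$.* Here $\|p-c^*\|>(L-2)R$, while $\|c-c^*\|\le2R$. Hence
$$\|p-c\|^z\le(1+\theta/7)^2\|p-c^*\|^z\le(1+\theta/2)\|p-c^*\|^z.$$

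The two contributions give the required cost. The product of the probabilities above is at least $(\alpha\theta)^{O(m)}$. □

To finish, we make an arbitrary cluster dense with respect to $\mu$ by moving its cheap points to $\mathcal A$. This device comes from [6].

**Theorem 4.3.** *There is an absolute constant $c_0>0$ with the following property. Let $P$ be a set of $n$ points in a $d$-dimensional normed space $X$, and let $m\ge m_X(c_0\varepsilon^{11}/k)$. One can compute a $(k,\varepsilon)$-list of size $(k/\varepsilon)^{O(km)}$ in time $(k/\varepsilon)^{O(km)}n\operatorname{poly}(d)$. Within the same time, one obtains a $(1+\varepsilon)$-approximate k-clustering with probability at least $1/2$.*

*Proof.* Assume (3), and fix a partition $(Q_1,\dots,Q_k)$. Let $Q$ be a nonempty part. Move each $p\in Q$ with $\operatorname{dist}(p,\mathcal A)^z\le2\alpha\Delta/|Q|$ to its nearest point of $\mathcal A$. Let $\tilde Q$ be the resulting multiset, and let $\nu$ be uniform on $\tilde Q$.

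For $a\in\mathcal A$ we have $\mu(a)\ge1/(2\beta k)\ge\alpha\ge\alpha\nu(a)$. For a point $p$ that was not moved, we have $\mu(p)>\alpha/|Q|=\alpha\nu(p)$. So Lemma 4.2 applies: with probability at least $(\alpha\theta)^{O(m)}$, the output $c$ of `Guess` has $\operatorname{cost}(\tilde Q,c)\le(1+\theta)\operatorname{opt}(\tilde Q)$.

By Minkowski's inequality, $\operatorname{cost}(Q,\cdot)^{1/z}$ and $\operatorname{cost}(\tilde Q,\cdot)^{1/z}$ differ by at most $(2\alpha\Delta)^{1/z}$ everywhere. Such an output therefore satisfies
$$\operatorname{cost}(Q,c)^{1/z}\le(1+\theta)\operatorname{opt}(Q)^{1/z}+3(2\alpha\Delta)^{1/z}.$$

With probability at least $(\alpha\theta)^{O(km)}$, a tuple achieves this for all parts at once. Let $\Gamma=\sum_j\operatorname{opt}(Q_j)$. By (3), $2k\alpha\Delta\le\theta^2\Gamma\le\theta^z\Gamma$. A second use of Minkowski's inequality gives
$$\Big(\sum_j\operatorname{cost}(Q_j,c_j)\Big)^{1/z}\le(1+\theta)\Gamma^{1/z}+3(2k\alpha\Delta)^{1/z}\le(1+4\theta)\Gamma^{1/z}.$$
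Since $(1+4\theta)^2\le1+\varepsilon$, the tuple is good. For $\mathbf c$ large, the list contains a good tuple with probability at least $0.9$ given (3), and so at least $1/2$ overall.

One evaluation of $F_T$ takes $O(n+m)$ oracle calls, which gives the running time. For the last statement, apply the guarantee to an optimal partition and output the tuple of least clustering cost. □

## 5. Lower bounds.

Fix a rational $\gamma\in(0,1/3]$, and set $t=\gamma/(1+\gamma)$ and $\varepsilon_0=\gamma^2/40$. Given a normed space $E$ with unit ball $B_E$ and functionals $f_1,\dots,f_h$ of norm at most 1, let $E_\gamma$ be $\mathbb R^h\oplus E$ with the norm
$$\|(y,x)\|=\max\Big\{\|y\|_1+\|x\|_E,\ \max_i|(1+\gamma)y_i+\gamma f_i(x)|\Big\}.$$
This norm is within a factor $1+\gamma$ of $\|y\|_1+\|x\|_E$. We write $e_i$ for $(e_i,0)$.

**Observation 5.1.** *We have $\|2e_i\|=2(1+\gamma)$. For $x\in B_E$ and $\sigma=\pm1$,*
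$$\|\sigma e_i-(0,tx)\|=1+\gamma-\sigma\gamma tf_i(x).$$

Indeed, the $i$th functional gives this value. It is at least $1+\gamma-\gamma t=1+t$, which bounds all the other terms of the maximum. Note also that $\gamma t\ge\gamma^2/2$.

### 5.1. Centers collections and lists.

In this subsection $P=\{\pm e_1,\dots,\pm e_h\}\subset E_\gamma$ and $n=2h$.

**Lemma 5.2.** *For suitable functionals, every $(1+\varepsilon_0)$-centers collection for $P$ has size $n^{\Omega(\log n)}$ when $E=\ell_1^h$ and $h$ is a power of 2, and size at least $2^{n/2}$ when $E=\ell_\infty^h$. In both cases $\dim E_\gamma=n$.*

*Proof.* Suppose that $x,x'\in B_E$ satisfy $f_i(x)-f_i(x')\ge1$ for some $i$. If one point $c$ $\varepsilon_0$-dominated both $(0,tx)$ and $(0,tx')$, then
$$2(1+\gamma)\le\|e_i-c\|+\|-e_i-c\|\le(1+\varepsilon_0)\big(2(1+\gamma)-\gamma t\big)<2(1+\gamma),$$
a contradiction. It suffices to exhibit many points of $B_E$ that are pairwise separated in this way.

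For $\ell_\infty^h$, use the coordinate functionals and the $2^h$ sign vectors.

For $\ell_1^h$, we use the Hadamard matrix (compare [3]). Index the coordinates by $\mathbb F_2^a$, where $h=2^a$, and let $f_v(x)=\sum_u(-1)^{v\cdot u}x_u$ for $v\in\mathbb F_2^a$. For a subspace $H$ of $\mathbb F_2^a$, let $x_H$ be the uniform probability vector on $H^\perp$. Then $f_v(x_H)$ is 1 for $v\in H$ and 0 otherwise, so distinct subspaces give separated points. Counting graphs of linear maps shows that there are at least $2^{\lfloor a/2\rfloor\lceil a/2\rceil}$ subspaces. □

**Lemma 5.3.** *For suitable functionals, every $(2,\varepsilon_0)$-list for $P$ has size $d^{\Omega(1)}$ when $E=\ell_1^{2^h}$, and size $2^{\Omega(d)}$ when $E=\ell_\infty^h$. Here $d=\dim E_\gamma$.*

*Proof.* In both cases we can arrange that for every $\sigma\in\{\pm1\}^h$ some $x_\sigma\in B_E$ has $f_i(x_\sigma)=\sigma_i$ for all $i$. In $\ell_\infty^h$, take $x_\sigma=\sigma$. In $\ell_1^{2^h}$, let the $x_\sigma$ be the unit vectors and define the $f_i$ by this condition.

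Let $Q_1=\{\sigma_ie_i:i\le h\}$ and $Q_2=-Q_1$. The centers $(0,\pm tx_\sigma)$ serve all points at distance $1+t$. So, for either value of $z$, a good pair $(c_1,c_2)$ must satisfy
$$\sum_{i=1}^h\big(\|\sigma_ie_i-c_1\|+\|-\sigma_ie_i-c_2\|\big)\le2h(1+\varepsilon_0)(1+t)\le2h(1+\gamma)-h\gamma^2/2.$$

Fix $(c_1,c_2)$ and choose $\sigma$ uniformly. The $h$ summands are independent. By the triangle inequality, each has mean at least $2(1+\gamma)$ and varies by at most 8. Hoeffding's inequality shows that the pair is good with probability at most $e^{-h\gamma^4/128}$. Averaging over $\sigma$ and over the randomness of the list, we find that the list needs at least $e^{h\gamma^4/128}/2$ pairs. □

### 5.2. Running time.

We adapt the reduction from maximum coverage of Guha and Khuller [14]. Manurangsi [20, Corollary 2] proved the following under the randomized Gap Exponential Time Hypothesis (Gap-ETH). For any function $\Psi$ and any constant $\rho>1-1/e$, no algorithm running in time $\Psi(k)N^{o(k)}$ on set systems of size $N$ finds $k$ sets that cover a $\rho$ fraction of the universe, even when some $k$ sets cover all of it.

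**Theorem 5.4.** *Under Gap-ETH, no algorithm running in time $\Psi(k)(nd)^{o(k)}$ computes a $(1+\varepsilon_0)$-approximate k-clustering for all polynomial-time computable norms within a factor $1+\gamma$ of $\ell_1^d$.*

*Proof.* Let $S_1,\dots,S_M\subseteq[n]$, and suppose that $k$ of these sets cover $[n]$. By duplicating all elements equally often, assume $n\ge120k/\gamma^2$. Take $E=\ell_1^M$, $h=n$, $f_i(x)=\sum_{j:\,i\in S_j}x_j$, and $P=\{e_1,\dots,e_n\}$. Define the convex decreasing function
$$\varphi(\kappa)=1+\frac\gamma{1+\gamma\kappa},\qquad0\le\kappa\le1.$$
By Observation 5.1, the cover gives $k$ centers that serve every point at distance $1+t=\varphi(1)$. So, for either $z$, a $(1+\varepsilon_0)$-approximate solution has average distance at most $(1+\varepsilon_0)\varphi(1)<\varphi(1)+\gamma^2/20$.

Let $Q\subseteq[n]$ be a nonempty cluster of this solution, with center $c=(y,x)$. Put $u=\|y\|_1+\|x\|_1$ and $\kappa_Q=\max_j|Q\cap S_j|/|Q|$. The two parts of the norm give
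$$\|e_i-c\|\ge1+u-2|y_i|,\qquad\|e_i-c\|\ge1+\gamma-\gamma f_i(x)-2|y_i|.$$
The average of $f_i(x)$ over $Q$ is at most $\kappa_Qu$. Hence
$$\sum_{i\in Q}\|e_i-c\|\ge|Q|\max\{1+u,\ 1+\gamma-\gamma\kappa_Qu\}-2u\ge|Q|\varphi(\kappa_Q)-2u.$$
If $u>3$, every distance exceeds $u-1>2\ge\varphi(\kappa_Q)$. In all cases, then, the sum is at least $|Q|\varphi(\kappa_Q)-6$.

Let $\bar\kappa=\sum_Q|Q|\kappa_Q/n$. Summing over the clusters and applying Jensen's inequality,
$$\varphi(\bar\kappa)<\varphi(1)+\frac{\gamma^2}{20}+\frac{6k}n\le\varphi(1)+\frac{\gamma^2}{10}\le\varphi(2/3).$$
So $\bar\kappa>2/3$. The sets attaining the values $\kappa_Q$ cover at least $\bar\kappa n$ elements, and $2/3>1-1/e$. □

### 5.3. Strong coresets.

A $(k,\varepsilon)$-coreset in the sense of [10] is a weighted subset of $P$ that preserves the cost of every set of $k$ centers up to a factor $1\pm\varepsilon$. Its dependence on $d$ cannot be removed even for nearly Euclidean norms.

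**Theorem 5.5.** *For every $n$ there are $n$ points in dimension $d=O(n)$, and a norm within a factor $1+\gamma$ of the Euclidean norm, such that every $(1,\gamma/5)$-coreset has more than $n/2$ points.*

*Proof.* Choose unit vectors $u_S\in\mathbb R^{O(n)}$, one for each $S\subseteq[n]$, with pairwise inner products in $[-1/2,1/2]$. Random vectors have this property. Define
$$\|(y,x)\|=\max\Big\{\|(y,x)\|_2,\ \frac{1+\gamma}{\sqrt2}\max_{S,\ i\in S}|y_i-\langle u_S,x\rangle|\Big\}.$$
Let $P=\{(e_i,0):i\le n\}$ and $c_S=(0,u_S)$. At the vector $(e_i,-u_S)$, the inner maximum is 2 if $i\in S$ and at most $3/2$ otherwise. As $\gamma\le1/3$, the distance from $(e_i,0)$ to $c_S$ is $(1+\gamma)\sqrt2$ if $i\in S$ and $\sqrt2$ otherwise.

A weighted subset indexed by $I$ assigns equal costs to $c_\emptyset$ and $c_{[n]\setminus I}$. If $|I|\le n/2$, their true costs differ by a factor of at least $1+\gamma/2>(1+\gamma/5)/(1-\gamma/5)$. □

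## 6. Applications.

### 6.1. The classification.

Fix an infinite-dimensional Banach space $Z$ and $D>1$. Implicit constants may now depend on $Z$ and $D$. Choose $\gamma$ in section 5 so that $1+\gamma<D$, and let $\varepsilon_0=\gamma^2/40$.

Every finite-dimensional space embeds almost isometrically in some $\ell_\infty^h$. So if $Z$ contains the $\ell_\infty^h$'s, then it contains the $\ell_1^h$'s, and $\mathcal N(Z,D)$ includes every finite-dimensional space. Exactly one of the following cases therefore holds.

* **Case I.** $Z$ does not contain the $\ell_1^h$'s.
* **Case II.** $Z$ contains the $\ell_1^h$'s but not the $\ell_\infty^h$'s.
* **Case III.** $Z$ contains the $\ell_\infty^h$'s.

**Theorem 6.1.** *Consider sets of $n$ points in $d$-dimensional spaces from $\mathcal N(Z,D)$.*

(i) *In Case I, a $(1+\varepsilon)$-centers collection of size $n^{(1/\varepsilon)^{O(1)}}$ always exists.*

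(ii) *In Case II, one of size $2^{(\log d/\varepsilon)^{O(1)}\log^2n}$ always exists. For $\varepsilon=\varepsilon_0$, some instances with $d=n$ require size $n^{\Omega(\log n)}$.*

(iii) *In Case III, for $\varepsilon=\varepsilon_0$, some instances with $d=n$ require size $2^{n/2}$.*

*The collections in* (i) *and* (ii) *can be computed deterministically in time polynomial in $d$ and the size bound.*

*Proof.* The upper bounds follow from Theorem 3.4 and Corollary A.3. The lower bounds follow from Lemma 5.2, whose spaces belong to $\mathcal N(Z,D)$ by the choice of $\gamma$. □

**Theorem 6.2.** *Consider k-median or k-means clustering in spaces from $\mathcal N(Z,D)$.*

(i) *In Case I, there are $(k,\varepsilon)$-lists of size $2^{(k/\varepsilon)^{O(1)}}$, and a $(1+\varepsilon)$-approximation can be found with constant probability in time $2^{(k/\varepsilon)^{O(1)}}n\operatorname{poly}(d)$.*

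(ii) *In Case II, the same holds with $(k\log d)/\varepsilon$ in place of $k/\varepsilon$. Some instances require $(2,\varepsilon_0)$-lists of size $d^{\Omega(1)}$. Under Gap-ETH, a $(1+\varepsilon_0)$-approximation cannot be found in time $\Psi(k)(nd)^{o(k)}$ for any $\Psi$.*

(iii) *In Case III, some instances require $(2,\varepsilon_0)$-lists of size $2^{\Omega(d)}$. For every $\varepsilon>0$ there is a constant $k$ for which a $(2^z-\varepsilon)$-approximation is NP-hard.*

*Proof.* The upper bounds follow from Theorem 4.3 and Corollary A.3. The lower bounds are Lemma 5.3 and Theorem 5.4. The NP-hardness statement, for $\ell_\infty^d$ with $d=n^{O(1)}$, is [11, Theorem 1.3]. □

By Dvoretzky's theorem [23], every infinite-dimensional $Z$ contains the $\ell_2^h$'s. Theorem 5.5 thus gives an $\Omega(d)$ lower bound for strong coresets in all three cases.

### 6.2. From continuous to discrete clustering.

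Call a minimization problem *monotone* if it asks for a multiset of centers, and if moving the centers so that no distance to an input point grows by more than a factor $1+\varepsilon$ preserves feasibility and raises the objective by a factor of at most $1+O(\varepsilon)$. Examples are k-clustering with or without outliers, its variants with uniform capacities, facility location with uniform opening costs, and the monotone norm objectives of [1]. In the *discrete version*, the centers must come from a given finite set. Replacing each center of an optimal solution by a point that $\varepsilon$-dominates it gives the following.

**Corollary 6.3.** *Suppose that the discrete version of a monotone problem has a polynomial-time $\rho$-approximation algorithm in general metrics. For every fixed $\varepsilon>0$, the continuous version over $\mathcal N(Z,D)$ has a $(1+\varepsilon)\rho$-approximation algorithm. It runs in polynomial time in Case I and in quasi-polynomial time in Case II. The number of centers may be part of the input.*

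Several algorithms with ratio below 2 for discrete k-median were announced in 2026; see the account in [8], and [24] for a claimed ratio of $1+2/e+\varepsilon$. Corollary 6.3 transfers any such ratio to continuous k-median in Cases I and II, whereas in Case III every ratio below 2 is NP-hard.

### 6.3. The trace norm.

Theorem 4.3 and Lemma A.2(iii) give a better bound for the main example in Case II.

**Corollary 6.4.** *Given $n$ real $d\times d$ matrices, one can compute a $(1+\varepsilon)$-approximate k-clustering under the trace norm in time $n\cdot d^{(k/\varepsilon)^{O(1)}}$, with constant probability.*

## 7. Conclusions.

We showed that, for classes of norms closed under small distortion, the presence of $\ell_1^h$ and $\ell_\infty^h$ decides whether continuous clustering can be discretized with polynomially, quasi-polynomially, or exponentially many candidates. The algorithms use no geometric property other than the rate at which sample averages converge. The lower bounds concern the whole class, and an individual norm may be easier than its small perturbations.

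We have not optimized the exponents. The main quantitative question left open is whether $m_X(\delta)=O(\log d)$ for fixed $\delta$ throughout Case II. By Theorem 4.3, a positive answer would give a polynomial-time approximation scheme for k-clustering with fixed $k$ in every class that excludes the $\ell_\infty^h$'s.

## Appendix A. Bounds on the sampling number.

Let $\sigma$ be uniform on $\{\pm1\}^m$. For $F:\{\pm1\}^m\to X$, write $\|F\|_{L_2}=(\mathbf E\|F(\sigma)\|^2)^{1/2}$ and $\hat F(i)=\mathbf E\,\sigma_iF(\sigma)$. The type constant $T_p(X)$, the cotype constant $C_q(X)$, and the K-convexity constant $K(X)$ are the least numbers such that, for all $m$, $x_i$, and $F$,
$$\Big\|\sum_i\sigma_ix_i\Big\|_{L_2}\le T_p\Big(\sum_i\|x_i\|^p\Big)^{1/p},\qquad\Big(\sum_i\|x_i\|^q\Big)^{1/q}\le C_q\Big\|\sum_i\sigma_ix_i\Big\|_{L_2},$$
$$\Big\|\sum_i\sigma_i\hat F(i)\Big\|_{L_2}\le K\|F\|_{L_2}.$$
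For $X\in\mathcal N(Z,D)$, each constant is at most $D$ times the corresponding constant of $Z$.

**Theorem A.1** (Maurey and Pisier [22], Pisier [26]; see [23]).

(i) *$C_q(Z)<\infty$ for some $q<\infty$ if and only if $Z$ does not contain the $\ell_\infty^h$'s.*

(ii) *The following are equivalent: $T_p(Z)<\infty$ for some $p>1$; $K(Z)<\infty$; $Z$ does not contain the $\ell_1^h$'s.*

(iii) *Every $d$-dimensional space $X$ has $K(X)=O(\log d)$.*

**Lemma A.2.**

(i) $m_X(\delta)\le\lceil(2K(X)C_q(X)/\delta)^q\rceil$.

(ii) $m_{X^*}(\delta)\le\lceil(2T_p(X)/\delta)^{p/(p-1)}\rceil$.

(iii) *For the trace norm on $d\times d$ matrices, $m_X(\delta)\le\lceil8\ln(2d)/\delta^2\rceil$.*

*Proof.* These estimates are standard. By symmetrization, the left side of (1) is at most $\frac2m\max\mathbf E\|\sum_i\sigma_ig_i\|_*$, where the maximum is over fixed $g_1,\dots,g_m\in B^*$.

(i) Choose $F(\sigma)\in B$ at which $\sum_i\sigma_ig_i$ attains its norm. Then
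$$\mathbf E\Big\|\sum_i\sigma_ig_i\Big\|_*=\sum_ig_i(\hat F(i))\le m^{1-1/q}\Big(\sum_i\|\hat F(i)\|^q\Big)^{1/q}\le m^{1-1/q}C_q(X)K(X).$$

(ii) Symmetrize in $X$, and use $\mathbf E\|\sum_i\sigma_ix_i\|\le T_p(X)m^{1/p}$ for $x_i\in B$.

(iii) The dual norm is the operator norm. For matrices of operator norm at most 1, the matrix Khintchine inequality [32, Theorem 4.1.1] gives $\mathbf E\|\sum_i\sigma_ig_i\|_*\le\sqrt{2m\ln(2d)}$. □

Theorem A.1 and Lemma A.2 together yield the bounds used in section 6.

**Corollary A.3.** *Let $X\in\mathcal N(Z,D)$ have dimension $d$, and let $\delta\le1/2$. In Case I, $m_X(\delta)\le(1/\delta)^{O(1)}$ and $m_{X^*}(1/2)=O(1)$. In Case II, $m_X(\delta)\le(\log d/\delta)^{O(1)}$.*

## References

[1] F. Abbasi, S. Banerjee, J. Byrka, P. Chalermsook, A. Gadekar, K. Khodamoradi, D. Marx, R. Sharma, and J. Spoerhase, *Parameterized approximation schemes for clustering with general norm objectives*, in FOCS, 2023; arXiv:2304.03146.

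[2] M. R. Ackermann, J. Blömer, and C. Sohler, *Clustering for metric and nonmetric distance measures*, ACM Trans. Algorithms, 6 (2010).

[3] N. Alon, T. Lee, and A. Shraibman, *The cover number of a matrix and its algorithmic applications*, in APPROX, 2014.

[4] S. Artstein, V. Milman, S. Szarek, and N. Tomczak-Jaegermann, *On convexified packing and entropy duality*, Geom. Funct. Anal., 14 (2004).

[5] M. Bădoiu, S. Har-Peled, and P. Indyk, *Approximate clustering via core-sets*, in STOC, 2002.

[6] A. Bhattacharya, R. Jaiswal, and A. Kumar, *Faster algorithms for the constrained k-means problem*, Theory Comput. Syst., 62 (2018).

[7] J. Bourgain, A. Pajor, S. Szarek, and N. Tomczak-Jaegermann, *On the duality problem for entropy numbers of operators*, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1376, Springer, 1989.

[8] J. Byrka, Y. Guo, Y. S. Hu, S. Li, Y. Shin, P. Vajanopath, C. Wan, and Z. Wang, *Iterative randomized rounding for k-median in general and Euclidean metrics*, arXiv:2610.31229, 2026.

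[9] D. Chakrabarty, M. Negahbani, and A. Sarkar, *Approximation algorithms for continuous clustering and facility location problems*, arXiv:2206.15105, 2022.

[10] K. Chen, *On coresets for k-median and k-means clustering in metric and Euclidean spaces and their applications*, SIAM J. Comput., 39 (2009), pp. 923–947.

[11] V. Cohen-Addad, Karthik C. S., and E. Lee, *On approximability of clustering problems without candidate centers*, in SODA, 2021; arXiv:2010.00087.

[12] H. Ding and J. Xu, *A unified framework for clustering constrained data without locality property*, in SODA, 2015.

[13] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[14] S. Guha and S. Khuller, *Greedy strikes back: Improved facility location algorithms*, J. Algorithms, 31 (1999).

[15] L. Huang and N. K. Vishnoi, *Coresets for clustering in Euclidean spaces: Importance sampling is nearly optimal*, in STOC, 2020.

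[16] G. Ivanov, *On Banach spaces with the Helly approximation property*, arXiv:2603.22743, 2026.

[17] K. Jain and V. V. Vazirani, *Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation*, J. ACM, 48 (2001).

[18] R. C. James, *A nonreflexive Banach space that is uniformly nonoctahedral*, Israel J. Math., 18 (1974).

[19] A. Kumar, Y. Sabharwal, and S. Sen, *Linear-time approximation schemes for clustering problems in any dimensions*, J. ACM, 57 (2010).

[20] P. Manurangsi, *Tight running time lower bounds for strong inapproximability of maximum k-coverage, unique set cover and related problems (via t-wise agreement testing theorem)*, in SODA, 2020; arXiv:1910.11850.

[21] J. Matoušek, *On approximate geometric k-clustering*, Discrete Comput. Geom., 24 (2000).

[22] B. Maurey and G. Pisier, *Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach*, Studia Math., 58 (1976).

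[23] V. D. Milman and G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*, Lecture Notes in Math. 1200, Springer, 1986.

[24] OpenAI, *The approximation threshold for metric k-median*, preprint, github.com/openai/math, 2026.

[25] R. Ostrovsky and Y. Rabani, *Polynomial-time approximation schemes for geometric min-sum median clustering*, J. ACM, 49 (2002).

[26] G. Pisier, *Holomorphic semi-groups and the geometry of Banach spaces*, Ann. of Math., 115 (1982).

[27] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, *Learnability, stability and uniform convergence*, J. Mach. Learn. Res., 11 (2010).

[28] V. Shenmaier, *A structural theorem for center-based clustering in high-dimensional Euclidean space*, in Machine Learning, Optimization, and Data Science (LOD), 2019.

[29] V. Shenmaier, *Some estimates on the discretization of geometric center-based problems in high dimensions*, in Mathematical Optimization Theory and Operations Research (MOTOR), 2021.

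[30] V. Shenmaier, *Linear-size universal discretization of geometric center-based problems in fixed dimensions*, arXiv:2108.10900, 2021.

[31] C. Sohler and D. P. Woodruff, *Strong coresets for k-median and subspace approximation: Goodbye dimension*, in FOCS, 2018.

[32] J. A. Tropp, *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn., 8 (2015).
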